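\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\tr}{\operatorname{tr}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fnorm}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Controller Identifiability One Step at a Time]{Controller Identifiability One Step at a Time: A Short Proof of the Local Minimax Regret Rates in Structured Adaptive LQR}
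\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Liu's classification of local minimax regret in adaptive linear--quadratic regulation with affinely parametrized dynamics. The regret is bounded when the optimal gain has zero derivative at the nominal model. Otherwise it is logarithmic in the horizon under controller identifiability and of square-root order without it. We keep the original hypotheses: finite noise variance for the upper bounds, and in addition finite Fisher information for the lower bounds. The proof estimates the control error at each single time. The logarithmic upper bound comes from one constrained regression and a linearized gain. It needs no epochs, no concentration inequality, and no invariance property of the optimal controller. Both lower bounds come from one integration by parts against a unit vector, with no estimator of the gain. The only result imported from control theory is the classical convergence theorem for the Riccati iteration.
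\end{abstract}

\keywords{Adaptive control, controller identifiability, least squares, linear--quadratic regulator, local minimax regret, van Trees inequality.}

\maketitle

\section{Introduction}\label{sec:introduction}
In adaptive linear--quadratic regulation (LQR), a controller has to learn the dynamics from the same trajectory on which it pays its cost. Its regret over \(T\) steps is its expected cost minus that of the best controller for the true system. When both dynamics matrices are unknown, the optimal regret is of order \(\sqrt T\), up to logarithmic factors \cite{abbasi2011,simchowitz2020}. Knowing one of the two matrices can reduce it to a power of \(\log T\) \cite{cassel2020,jedra2022}.

The slow rate arises because data collected under optimal feedback need not determine that feedback \cite{polderman1986}. Ziemann and Sandberg turned this observation into square-root lower bounds for structured models \cite{ziemann2021,ziemann2025}. Liu \cite[Theorem~1]{liu2026} then showed that, for affine families on neighborhoods of radius proportional to \(T^{-1/4}\), this is the only obstruction to logarithmic regret. Its absence is called controller identifiability. Together with the derivative of the optimal gain, this condition decides whether local minimax regret is bounded, logarithmic, or of square-root order.

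The proof in \cite{liu2026} rests on fourteen lemmas. For the upper bound, it differentiates the Riccati equation, shows that the optimal controller is exactly constant along invisible directions, and analyzes an algorithm with doubling epochs, two projections, and a feedback-dependent left inverse. For the lower bounds, it regresses inputs on states over blocks of time and applies the van Trees inequality to the resulting gain estimates. Both halves rely on a tail bound for Gram matrices, obtained by the small-ball and covering method of \cite{simchowitz2018}, and on a uniform exponential rate for the Riccati iteration.

Two later papers treat neighboring problems with Gaussian noise. Vignola, Zeilinger, and Lee \cite{vignola2026} allow singular input penalties. They obtain \(O(\log^2T)\) regret under controller identifiability and a square-root lower bound for one explicit family. Liu \cite{liu2026lqg} classifies regret on fixed parameter sets under partial observation, and derives the lower bounds by summing a two-model inequality over time. Neither paper covers the noise laws of \cite{liu2026}, for which fourth moments and the relative entropy between translates may be infinite. We know of no other proof of the classification in that generality.

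We give such a proof here. The theorem is Liu's, and our contribution consists of three simplifications.

1) We use controller identifiability only to factor one linear map through another. Second-order errors cost \(O(1)\) in total on the local neighborhood, so it suffices to estimate one closed-loop matrix and apply a fixed linear map to it. The excitation this requires follows from a matrix square and a variance computation. The resulting policy does not use the horizon or the noise law. Unlike the policy in \cite{liu2026}, it does not use the radius constant either.

2) We apply the van Trees argument directly to the control error at time \(t\), paired with a state-dependent unit vector. This gives one inequality, \eqref{eq:step-lower}, whose sum over \(t\) is logarithmic in a visible direction and of square-root order in an invisible one. No Gram matrix enters the lower bounds.

3) We compare regret with stationary control error by discarding a fixed number of final steps. This requires convergence of the Riccati iteration at the nominal model only, and no rate.

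Several ingredients come from earlier work. The combination of the Bellman identity, the van Trees inequality \cite{gill1995}, and a bound on information in terms of regret is due to Ziemann and Sandberg \cite{ziemann2021,ziemann2025}. The splitting \eqref{eq:split}, the Lyapunov estimates, and the treatment of nominal feedback follow \cite{liu2026}. Applying van Trees once per period is an established method in problems without a state \cite{keskin2014,gradina2026}, and a version for statistics that depend on the parameter appears in \cite{lee2026}. Comparing a least-squares objective at the estimate and at the truth is standard \cite{vandegeer2000}, as is truncation for lower bounds on Gram matrices; see, for example, \cite{ziemann2023}.

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:main} states the theorem and reduces it to estimates on control error. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:illustration} gives a scalar example and Section~\ref{sec:conclusion} concludes. Each of the three lemmas is proved in its own appendix.

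\emph{Notation.} The symbol \(\norm{\cdot}\) stands for the Euclidean or operator norm, \(\fnorm{\cdot}\) for the Frobenius norm, and \(\norm{x}_X^2\) for \(x^\top Xx\). Positive constants \(c,C\) can change from line to line. They, and the threshold implicit in ``large \(T\)'', may depend on the model family, the costs, the noise law, \(x_0\), and \(\varepsilon\). They never depend on the horizon, the time index, the true parameter, or the policy.

\section{Problem Formulation}\label{sec:problem}
\subsection{Dynamics and optimal feedback}
We work in the setting of \cite{liu2026}, with the parameter translated so that the known nominal point is \(\theta_0=0\). The observed state \(x_t\in\R^{n_x}\) starts from a fixed \(x_0\) and obeys
\begin{equation*}
 x_{t+1}=A_\theta x_t+B_\theta u_t+w_{t+1},\qquad
 A_\theta=A_0+A[\theta],\quad B_\theta=B_0+B[\theta].
\end{equation*}
The matrices \(A_0,B_0\) and the linear maps \(A[\cdot],B[\cdot]\) on \(\R^d\) are known, and \(\theta\) is not. Each step costs \(\ell(x,u)\triangleq\norm{x}_Q^2+\norm{u}_R^2\), with known \(Q\succeq0\) and \(R\succ0\).

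A policy may use a random sequence \(\xi=(\xi_t)_{t\ge0}\) that is independent of the noise and has the same law for all \(\theta\). It specifies \(u_t\in\R^{n_u}\) as a measurable function of \((\xi_0,\ldots,\xi_t,x_0,\ldots,x_t)\). These variables generate the sigma-field \(\cF_t\), and \(w_{t+1}\) is independent of it.

\begin{assumption}\label{ass:moments}
The \(w_t\) are independent copies of a square-integrable vector \(w\) whose law does not depend on \(\theta\), with \(\E w=0\) and \(W\triangleq\E ww^\top\succ0\).
\end{assumption}

\begin{assumption}\label{ass:system}
The origin is interior to the parameter domain, \((A_0,B_0)\) is stabilizable, and \((Q^{1/2},A_0)\) is observable.
\end{assumption}

For \(X\succeq0\), define the Riccati map \(\Phi_\theta\) by
\begin{equation}\label{eq:riccati-map}
 \norm{x}_{\Phi_\theta(X)}^2=\min_u\bigl\{\ell(x,u)+\norm{A_\theta x+B_\theta u}_X^2\bigr\}.
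\end{equation}
It is a rational function of \((\theta,X)\). We use the following classical theorem \cite{hager1976,anderson1989}. If \((A_\theta,B_\theta)\) is stabilizable and \((Q^{1/2},A_\theta)\) is observable, then \(\Phi_\theta\) has exactly one positive semidefinite fixed point \(P_\theta\), this matrix is positive definite, and the iterates \(\Phi_\theta^m(0)\) converge to it. Moreover, with
\begin{equation*}
 S_\theta\triangleq R+B_\theta^\top P_\theta B_\theta,\qquad
 K_\theta\triangleq S_\theta^{-1}B_\theta^\top P_\theta A_\theta,
\end{equation*}
the matrix \(F_\theta\triangleq A_\theta-B_\theta K_\theta\) has spectral radius less than one.

Both hypotheses are open conditions, so they hold near \(\theta=0\). The derivative of \(\Phi_0\) at \(P_0\) is \(X\mapsto F_0^\top XF_0\), which has spectral radius less than one. By the implicit function theorem and uniqueness, \(P_\theta\) and \(K_\theta\) are smooth near \(0\).

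\subsection{Local minimax regret}
Let \(V_T^\pi(\theta)\) be the expectation of \(\sum_{t<T}\ell(x_t,u_t)\) under policy \(\pi\) and parameter \(\theta\). Put \(V_T^\star(\theta)\triangleq\inf_\pi V_T^\pi(\theta)\) and \(R_T^\pi(\theta)\triangleq V_T^\pi(\theta)-V_T^\star(\theta)\). Given \(\varepsilon>0\), set
\begin{equation*}
 r\triangleq\varepsilon T^{-1/4},\qquad
 \Reg_T\triangleq\inf_\pi\sup_{\norm{\theta}\le r}R_T^\pi(\theta).
\end{equation*}
The policies in the last infimum may depend on \(T\), \(\varepsilon\), and the noise law, but not on \(\theta\).

\subsection{Controller identifiability and noise regularity}
Under the nominal feedback \(u=-K_0x\), moving the parameter by \(v\) moves the closed-loop matrix by \(\cZ v\triangleq A[v]-B[v]K_0\). The direction \(v\) is \emph{invisible} if \(\cZ v=0\). For a general input,
\begin{equation}\label{eq:split}
 A[v]x+B[v]u=(\cZ v)x+B[v](u+K_0x).
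\end{equation}
Write \(DK_\theta[v]\) for the derivative of the optimal gain at \(\theta\) in direction \(v\).

\begin{definition}[\cite{liu2026}]
The nominal model has \emph{controller identifiability} (CI) if \(\ker\cZ\subseteq\ker DK_0\).
\end{definition}

The last assumption is used only for the lower bounds.

\begin{assumption}\label{ass:fisher}
The vector \(w\) has a density \(p=f^2\), where \(f\ge0\) has a square-integrable weak gradient.
\end{assumption}

Set \(\psi\triangleq-2\nabla f/f\) where \(f>0\), and \(\psi\triangleq0\) elsewhere. Then \(\cI_w\triangleq\E\norm{\psi(w)}^2\le4\int\norm{\nabla f}^2\) is finite.

\section{Main Results}\label{sec:main}
\subsection{The classification}
\begin{theorem}[{Liu \cite[Theorem~1]{liu2026}}]\label{thm:phase}
Let Assumptions~\ref{ass:moments}--\ref{ass:fisher} hold and let \(\varepsilon>0\). The following bounds hold for all large \(T\).
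\begin{enumerate}
\item When \(DK_0=0\), \(\Reg_T\le C\).
\item When \(DK_0\ne0\) and CI holds, \(c\log T\le\Reg_T\le C\log T\).
\item When CI fails, \(c\sqrt T\le\Reg_T\le C\sqrt T\).
\end{enumerate}
The upper bounds need only Assumptions~\ref{ass:moments} and~\ref{ass:system}, and the policies achieving them are independent of the noise law.
\end{theorem}

The policies constructed below are also independent of \(T\) and \(\varepsilon\). The proof is completed in Section~\ref{sec:lower-proof}.

\subsection{Reduction to control error}
For a given policy and parameter, define the control error and its cumulative mean square by
\begin{equation*}
 e_t\triangleq u_t+K_\theta x_t,\qquad L_t\triangleq\sum_{k<t}\E\norm{e_k}^2.
\end{equation*}
Then \(x_{t+1}=F_\theta x_t+B_\theta e_t+w_{t+1}\). Let \(H\succeq I\) solve \(H=I+F_0^\top HF_0\). In the norm \(\norm{\cdot}_H\), the matrices \(F_\theta\) are strict contractions, uniformly for \(\theta\) near \(0\). Young's inequality therefore gives \(\gamma\in(0,1)\) and \(\kappa>0\) such that, for these \(\theta\) and every policy,
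\begin{equation}\label{eq:drift}
 \E\bigl[\norm{x_{t+1}}_H^2\mid\cF_t\bigr]
 \le\gamma\norm{x_t}_H^2+\kappa\norm{e_t}^2+\tr(HW).
\end{equation}
The quantities \(H,\gamma,\kappa\) depend only on the model family and the costs.

\begin{lemma}\label{lem:reduction}
Under Assumptions~\ref{ass:moments} and~\ref{ass:system}, there is a fixed integer \(m\) with the following property. For large \(T\), \(\norm{\theta}\le r\), \(t\le T\), and every policy with \(V_T^\pi(\theta)<\infty\),
\begin{gather}
 \E\norm{x_t}^2\le C(1+L_t),\qquad
 \sum_{k<t}\E\norm{x_k}^2\le C(t+L_t),\label{eq:state}\\
 \sum_{k<t}\E\norm{u_k+K_0x_k}^2\le C(\sqrt T+L_t),\label{eq:deviation}\\
 cL_{T-m}-C\le R_T^\pi(\theta)\le C(1+L_T).\label{eq:sandwich}
\end{gather}
\end{lemma}

Appendix~\ref{app:reduction} contains the proof. By \eqref{eq:sandwich}, it remains to bound \(\E\norm{e_t}^2\) from above and below.

\section{Linearized Certainty Equivalence and Regret Upper Bounds}\label{sec:upper}
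Assumptions~\ref{ass:moments} and~\ref{ass:system} are in force throughout this section, and \(\norm{\theta}\le r\). Fix \(\eta>0\) with \(4\kappa\eta^2\le(1-\gamma)/2\). Our policies have the form
\begin{equation}\label{eq:small-gain}
 u_t=-(K_0+\Gamma_t)x_t,\qquad\norm{\Gamma_t}\le\eta.
\end{equation}
For large \(T\) we have \(\norm{K_\theta-K_0}\le\eta\), hence \(\norm{e_t}\le2\eta\norm{x_t}_H\). With \(\beta\triangleq(1+\gamma)/2\), iterating \eqref{eq:drift} gives
\begin{equation}\label{eq:forget}
 \E\bigl[\norm{x_t}^2\mid\cF_k\bigr]\le C\bigl(1+\beta^{t-k}\norm{x_k}^2\bigr)
 \quad(k\le t),\qquad \E\norm{x_t}^2\le C.
\end{equation}
In particular, the cost and \(L_T\) are finite.

For nominal feedback, \(\Gamma_t=0\), this yields \(L_T\le CT\norm{K_\theta-K_0}^2\). The gain difference is \(O(r)\), and it is \(O(r^2)\) if \(DK_0=0\). Since \(Tr^2=\varepsilon^2\sqrt T\) and \(Tr^4=\varepsilon^4\), the upper bounds in cases (1) and (3) of Theorem~\ref{thm:phase} follow from \eqref{eq:sandwich}. The rest of the section assumes CI.

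\subsection{The policy}
The inclusion \(\ker\cZ\subseteq\ker DK_0\) means that \(DK_0=\Lambda\circ\cZ\) for a linear map \(\Lambda:\R^{n_x\times n_x}\to\R^{n_u\times n_x}\). One choice is \(\Lambda=DK_0\circ\cZ^\dagger\), where \(\cZ^\dagger\) is the pseudoinverse. With \(\Delta\triangleq\cZ\theta\), Taylor's theorem gives
\begin{equation}\label{eq:taylor}
 \norm{K_\theta-K_0-\Lambda(\Delta)}\le Cr^2.
\end{equation}
This is our only use of CI. It shows that the matrix \(\Delta\) is all that has to be learned.

By \eqref{eq:split}, the prediction errors \(y_k\triangleq x_{k+1}-A_0x_k-B_0u_k\) of the nominal model satisfy
\begin{equation}\label{eq:regression}
 y_k=\Delta x_k+b_k+w_{k+1},\qquad b_k\triangleq B[\theta](u_k+K_0x_k).
\end{equation}
Choose \(\rho\in(0,1/2]\) so that \(\norm{\Lambda(X)}\le\eta\) whenever \(\fnorm{X}\le\rho\). The policy is
\begin{equation}\label{eq:policy}
\begin{gathered}
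 \widehat\Delta_n\triangleq\argmin_{\fnorm{X}\le\rho}
 \Bigl\{\fnorm{X}^2+\sum_{k=1}^n\norm{y_k-Xx_k}^2\Bigr\},\\
 u_t=-\bigl(K_0+\Lambda(\widehat\Delta_{\lfloor t/2\rfloor})\bigr)x_t.
\end{gathered}
\end{equation}
The term \(\fnorm{X}^2\) makes the minimizer unique, and hence continuous in the data. Since \(\widehat\Delta_0=0\) and \(\widehat\Delta_n\) is \(\cF_{n+1}\)-measurable, the policy is causal. It has the form \eqref{eq:small-gain}, and it involves neither \(T\), \(\varepsilon\), nor the noise law. The delay from \(t\) to \(\lfloor t/2\rfloor\) lets us separate the estimation error from the current state using second moments alone.

\subsection{Estimation error}
Let \(\alpha>0\) be half the smallest eigenvalue of \(W\).

\begin{lemma}\label{lem:excitation}
For large \(T\), every policy of the form \eqref{eq:small-gain}, and \(n\ge1\), there is a random symmetric matrix \(M_n\) with
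\begin{equation*}
 \sum_{k=1}^nx_kx_k^\top\succeq\alpha nI+M_n,\qquad\E\fnorm{M_n}^2\le Cn.
\end{equation*}
\end{lemma}

Appendix~\ref{app:excitation} contains the proof.

\begin{proposition}\label{prop:estimation}
Under the policy \eqref{eq:policy}, for large \(T\) and \(1\le n<T\), the error \(E_n\triangleq\widehat\Delta_n-\Delta\) satisfies \(\fnorm{E_n}\le1\) and
\begin{equation*}
 \E\fnorm{E_n}^2\le C(1+r^2L_T)/n.
\end{equation*}
\end{proposition}

\begin{proof}
For large \(T\), \(\fnorm{\Delta}\le Cr\le\rho\). Thus \(\Delta\) is feasible in \eqref{eq:policy} and \(\fnorm{E_n}\le2\rho\le1\). Put \(N_n\triangleq\sum_{k=1}^nw_{k+1}x_k^\top\). Comparing the objective at \(\widehat\Delta_n\) and at \(\Delta\), and using \eqref{eq:regression}, we get
\begin{equation*}
 \sum_{k=1}^n\norm{E_nx_k}^2
 \le1+2\sum_{k=1}^n\ip{E_nx_k}{b_k}+2\fnorm{E_n}\fnorm{N_n}.
\end{equation*}
Use \(2\ip{E_nx_k}{b_k}\le\frac12\norm{E_nx_k}^2+2\norm{b_k}^2\) and move the first of these terms to the left. By Lemma~\ref{lem:excitation} and \(\fnorm{E_n}\le1\), the sum \(\sum_k\norm{E_nx_k}^2\) is at least \(\alpha n\fnorm{E_n}^2-\fnorm{E_n}\fnorm{M_n}\). Hence
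\begin{equation*}
 \alpha n\fnorm{E_n}^2
 \le2+4\sum_{k=1}^n\norm{b_k}^2+\fnorm{E_n}\bigl(4\fnorm{N_n}+\fnorm{M_n}\bigr).
\end{equation*}
Young's inequality applied to the last term gives
\begin{equation*}
 \alpha n\fnorm{E_n}^2
 \le4+8\sum_{k=1}^n\norm{b_k}^2+\frac{(4\fnorm{N_n}+\fnorm{M_n})^2}{\alpha n}.
\end{equation*}
Now take expectations. The terms of \(N_n\) are martingale differences, so \(\E\fnorm{N_n}^2=\tr(W)\sum_{k=1}^n\E\norm{x_k}^2\le Cn\) by \eqref{eq:forget}. The same bound holds for \(M_n\). Finally, \eqref{eq:deviation} gives \(\sum_{k=1}^n\E\norm{b_k}^2\le Cr^2(\sqrt T+L_T)\le C(1+r^2L_T)\).
\end{proof}

\subsection{Logarithmic regret}
\begin{proposition}\label{prop:upper}
Under Assumptions~\ref{ass:moments} and~\ref{ass:system} and CI, the policy \eqref{eq:policy} has regret at most \(C\log T\) for all large \(T\) and all \(\norm{\theta}\le r\).
\end{proposition}

\begin{proof}
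Let \(2\le t<T\) and \(n=\lfloor t/2\rfloor\). By \eqref{eq:taylor}, \(\norm{e_t}^2\le C(\fnorm{E_n}^2+r^4)\norm{x_t}^2\). Condition on \(\cF_{n+1}\), and use \eqref{eq:forget} and both parts of Proposition~\ref{prop:estimation}:
\begin{equation}\label{eq:step-upper}
 \E\norm{e_t}^2\le C\bigl(\E\fnorm{E_n}^2+\beta^{t-n-1}+r^4\bigr)
 \le\frac{C(1+r^2L_T)}{t}.
\end{equation}
The steps \(t=0,1\) contribute at most \(C\), so summation gives \(L_T\le C(1+r^2L_T)\log T\). Since \(L_T\) is finite and \(r^2\log T\to0\), it follows that \(L_T\le C\log T\) for large \(T\). Apply \eqref{eq:sandwich}.
\end{proof}

\section{Regret Lower Bounds}\label{sec:lower}
Assumptions~\ref{ass:moments}--\ref{ass:fisher} are in force throughout this section. Fix a unit vector \(v\) with \(G\triangleq DK_0[v]\ne0\). Let \(\theta=sv\), where \(s\) is drawn independently of \(\xi\) and the noise from the density
\begin{equation*}
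 \lambda(s)\triangleq\frac{15}{16r}\Bigl(1-\frac{s^2}{r^2}\Bigr)^2\quad(|s|\le r),
 \qquad\text{for which}\qquad\int_{-r}^r\frac{\lambda'(s)^2}{\lambda(s)}\,ds=\frac{10}{r^2}.
\end{equation*}
In this section \(\E\), and therefore \(L_t\), includes the average over \(s\). The inequalities of Lemma~\ref{lem:reduction} are affine in the expectations, so they can be averaged. Both lower bounds follow from the next estimate.

\begin{proposition}\label{prop:lower}
There is \(\delta\in(0,1]\) such that, for large \(T\), every policy with \(\sup_{\norm{\theta}\le r}R_T^\pi(\theta)\le\delta\sqrt T\) satisfies
\begin{equation}\label{eq:step-lower}
 \E\norm{e_t}^2\ge\frac{c}{\sqrt T+t\norm{\cZ v}^2},\qquad1\le t<T-m.
\end{equation}
\end{proposition}

We prove it in Section~\ref{sec:lower-proof}, after stating the information inequality it uses.

\subsection{An information inequality for trajectories}
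Fix a policy and a time \(t\ge1\), and let \(z\triangleq(\xi,x_1,\ldots,x_t)\). The inputs \(u_0,\ldots,u_t\) are functions of \(z\) that do not involve \(s\). So are the vectors \(d_k\triangleq A[v]x_k+B[v]u_k\), \(k<t\). The following is a form of the van Trees inequality.

\begin{lemma}\label{lem:van-trees}
Let \(Y(s,z)\) be real, measurable, and continuously differentiable in \(s\in[-r,r]\) for each fixed \(z\). If \(\E Y^2\), \(\E|\partial_sY|\), and \(\sum_{k<t}\E\norm{d_k}^2\) are finite, then
\begin{equation*}
 (\E\,\partial_sY)^2\le\E Y^2\cdot\Bigl(\frac{10}{r^2}+\cI_w\sum_{k<t}\E\norm{d_k}^2\Bigr).
\end{equation*}
\end{lemma}

Appendix~\ref{app:van-trees} contains the proof.

\subsection{The one-step bound and the classification}\label{sec:lower-proof}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The constants in this proof do not depend on \(\delta\in(0,1]\). The policy has finite cost for every \(s\), so \eqref{eq:sandwich} gives \(L_{T-m}\le C(1+\delta\sqrt T)\). Combining this with \eqref{eq:split}, \eqref{eq:state}, and \eqref{eq:deviation}, we obtain, for \(t<T-m\),
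\begin{equation}\label{eq:budget}
 r^2\E\norm{x_t}^2\le C(\delta+T^{-1/2}),\qquad
 \sum_{k<t}\E\norm{d_k}^2\le C\bigl(\sqrt T+t\norm{\cZ v}^2\bigr).
\end{equation}
Define
\begin{equation*}
 Y(s,z)\triangleq\Bigl\langle u_t+K_{sv}x_t,\ \frac{Gx_t}{\norm{Gx_t}}\Bigr\rangle,
\end{equation*}
with \(Y\triangleq0\) if \(Gx_t=0\). For fixed \(z\), only \(K_{sv}\) depends on \(s\), and its derivative is \(G+O(r)\). Therefore
\begin{equation}\label{eq:test}
 |Y|\le\norm{e_t},\qquad
 \bigl|\partial_sY-\norm{Gx_t}\bigr|\le Cr\norm{x_t}.
\end{equation}
In particular, the integrability conditions of Lemma~\ref{lem:van-trees} hold.

The number \(g\triangleq\E\norm{Gw}\) is positive, because \(G\ne0\) and \(W\succ0\). For any fixed vector \(a\), the expectation \(\E\norm{a+Gw}\) is at least \(\norm{a}\) by Jensen's inequality, and at least \(g-\norm{a}\) by the triangle inequality. It is thus at least \(g/2\). Since \(w_t\) is independent of \(x_t-w_t\), we get \(\E\norm{Gx_t}\ge g/2\). By \eqref{eq:test} and the first bound in \eqref{eq:budget},
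\begin{equation*}
 \E\,\partial_sY\ge g/2-C(\delta+T^{-1/2})^{1/2}\ge g/4
\end{equation*}
for a small fixed \(\delta\) and large \(T\). Lemma~\ref{lem:van-trees}, the second bound in \eqref{eq:budget}, and \(r^{-2}=\varepsilon^{-2}\sqrt T\) now give \eqref{eq:step-lower}.
\end{proof}

\begin{remark}
The unit vector in \(Y\) replaces the block regression of \cite{liu2026}. It depends on the data alone, so it is not differentiated. Its direction makes the leading term of \(\partial_sY\) nonnegative, and its length bounds \(\E Y^2\) by the control error without any higher moment.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Section~\ref{sec:upper} established all the upper bounds without Assumption~\ref{ass:fisher}. In case (2), choose any unit \(v\) with \(DK_0[v]\ne0\). In case (3), failure of CI lets us choose such a \(v\) with \(\cZ v=0\).

A policy with worst-case regret above \(\delta\sqrt T\) already satisfies both lower bounds. For any other policy, \eqref{eq:sandwich} and \eqref{eq:step-lower} give
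\begin{equation*}
 \sup_{\norm{\theta}\le r}R_T^\pi(\theta)\ge cL_{T-m}-C
 \ge\sum_{1\le t<T-m}\frac{c}{\sqrt T+t\norm{\cZ v}^2}-C.
\end{equation*}
Each term with \(t\ge\sqrt T\) is at least \(c/t\), so the right side is at least \(c\log T\) for large \(T\). If \(\cZ v=0\), every term equals \(c/\sqrt T\), and the right side is at least \(c\sqrt T\). Taking the infimum over policies finishes the proof.
\end{proof}

\section{Illustration}\label{sec:illustration}
All three cases occur for \(x_{t+1}=ax_t+bu_t+w_{t+1}\) with \(Q=R=1\) and nominal values \(a_0\) and \(b_0\ne0\). Here \(F=a-bK\), \(K=bPF\), and \(P=1+K^2+F^2P\), so
\begin{equation}\label{eq:scalar}
 K(1-F^2)=bF(1+K^2).
\end{equation}
If \(a=0\) is known, the gain is identically zero and regret is bounded.

If only \(a\) is unknown, \(\cZ\) is the identity and CI holds. A zero gain derivative would turn \eqref{eq:scalar} into \(-2K_0F_0=b_0(1+K_0^2)\), which is impossible because \(K_0F_0/b_0=P_0F_0^2\ge0\). The rate is logarithmic. The bounds \eqref{eq:step-upper} and \eqref{eq:step-lower} are then both of order \(1/t\) for \(t\ge\sqrt T\).

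If both coefficients are unknown and \(a_0\ne0\), the direction \((K_0,1)\) is invisible. A zero gain derivative along it would force \(F_0=0\) by \eqref{eq:scalar}, and then \(K_0=a_0=0\). So CI fails and the rate is \(\sqrt T\).

\section{Conclusion}\label{sec:conclusion}
Liu's classification follows, under its original hypotheses, from the two single-time estimates \eqref{eq:step-upper} and \eqref{eq:step-lower}. Both rest on the splitting \eqref{eq:split}. Its second term is a negligible bias in the regression for the upper bound, and it is the only source of information about an invisible direction in the lower bound. The structural characterizations of CI and the bounds for other radii in \cite{liu2026} are separate results, which we have neither used nor reproved.

\appendix

\section{Regret and Control Error}\label{app:reduction}
\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
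Since \(R\succ0\), finite cost makes \(u_0,\ldots,u_{T-1}\) square integrable, and hence also \(x_0,\ldots,x_T\). Iterating \eqref{eq:drift} gives
\begin{equation*}
 \E\norm{x_t}^2\le C+\kappa\sum_{k<t}\gamma^{t-1-k}\E\norm{e_k}^2,
\end{equation*}
which implies both bounds in \eqref{eq:state}. Let \(C_1\) be the constant in the first of them. Since \(u_k+K_0x_k=e_k+(K_0-K_\theta)x_k\), the left side of \eqref{eq:deviation} is at most \(2L_t+Cr^2(T+L_t)\). This proves \eqref{eq:deviation}.

Completing the square in \eqref{eq:riccati-map} at the fixed point gives
\begin{equation*}
 \ell(x,u)+\norm{A_\theta x+B_\theta u}_{P_\theta}^2
 =\norm{x}_{P_\theta}^2+\norm{u+K_\theta x}_{S_\theta}^2.
\end{equation*}
Sum this along the trajectory and take expectations. With \(J_\theta\triangleq\tr(P_\theta W)\),
\begin{equation}\label{eq:bellman}
 V_t^\pi(\theta)+\E\norm{x_t}_{P_\theta}^2
 =tJ_\theta+\norm{x_0}_{P_\theta}^2+\sum_{k<t}\E\norm{e_k}_{S_\theta}^2.
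\end{equation}
At \(t=T\) this yields
\begin{equation}\label{eq:cost-upper}
 V_T^\pi(\theta)\le TJ_\theta+C+CL_T.
\end{equation}

For the reverse inequality, let \(\sigma\) be the smallest eigenvalue of \(R\). Choose \(m\) so that \(\norm{P_\theta-\Phi_\theta^m(0)}<\sigma/(2C_1)\) at \(\theta=0\). With \(m\) fixed, continuity extends this to \(\norm{\theta}\le r\) for large \(T\). For any \(X\succeq0\), \eqref{eq:riccati-map} and \(\E w=0\) give
\begin{equation*}
 \E\,\ell(x_k,u_k)+\E\norm{x_{k+1}}_X^2\ge\E\norm{x_k}_{\Phi_\theta(X)}^2.
\end{equation*}
Put \(\tau\triangleq T-m\). By backward induction from \(X=0\), the last \(m\) steps cost at least \(\E\norm{x_\tau}_{\Phi_\theta^m(0)}^2\) in expectation. The choice of \(m\), \eqref{eq:state}, and \eqref{eq:bellman} then give
\begin{equation}\label{eq:cost-lower}
\begin{aligned}
 V_T^\pi(\theta)
 &\ge V_\tau^\pi(\theta)+\E\norm{x_\tau}_{P_\theta}^2-\tfrac\sigma2(1+L_\tau)\\
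 &\ge\tau J_\theta+\sigma L_\tau-\tfrac\sigma2(1+L_\tau)
 \ \ge\ TJ_\theta-C+\tfrac\sigma2L_\tau.
\end{aligned}
\end{equation}
Inequality \eqref{eq:cost-upper} for the policy \(u_t=-K_\theta x_t\), together with \eqref{eq:cost-lower} for all policies of finite cost, shows that \(|V_T^\star(\theta)-TJ_\theta|\le C\). Subtracting \(V_T^\star(\theta)\) from \eqref{eq:cost-upper} and \eqref{eq:cost-lower} proves \eqref{eq:sandwich}.
\end{proof}

\section{Excitation under Finite Variance}\label{app:excitation}
\begin{proof}[Proof of Lemma~\ref{lem:excitation}]
Truncating \(w\) at a high level and centering gives a bounded function \(\zeta\) with \(\E\zeta(w)=0\) and \(\E\norm{w-\zeta(w)}^2\le\alpha\). This function is used only in the analysis. Put \(\zeta_k\triangleq\zeta(w_k)\). Expanding \((x_k-\zeta_k)(x_k-\zeta_k)^\top\succeq0\) gives
\begin{equation*}
 x_kx_k^\top\succeq X_k\triangleq x_k\zeta_k^\top+\zeta_kx_k^\top-\zeta_k\zeta_k^\top.
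\end{equation*}
The vector \(x_k-w_k\) is \(\cF_{k-1}\)-measurable and \(\zeta_k\) is centered, so
\begin{equation*}
 \E[X_k\mid\cF_{k-1}]=W-\E\bigl[(w_k-\zeta_k)(w_k-\zeta_k)^\top\bigr]\succeq\alpha I.
\end{equation*}
The matrix inequality of the lemma therefore holds with
\begin{equation*}
 M_n\triangleq\sum_{k=1}^n\bigl(X_k-\E[X_k\mid\cF_{k-1}]\bigr).
\end{equation*}
This is a martingale, and \(\fnorm{X_k}\le C(1+\norm{x_k})\) because \(\zeta\) is bounded. Thus \(\E\fnorm{M_n}^2\le\sum_{k=1}^n\E\fnorm{X_k}^2\le Cn\) by \eqref{eq:forget}.
\end{proof}

\section{The Information Inequality}\label{app:van-trees}
\begin{proof}[Proof of Lemma~\ref{lem:van-trees}]
We first check that \(p\) can be differentiated along almost every line. Its weak gradient \(\nabla p=2f\nabla f=-p\psi\) is integrable. Smooth compactly supported functions are dense in the Sobolev space \(W^{1,1}(\R^{n_x})\), so we can choose such functions \(p_j\) for which
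\begin{equation*}
 h\triangleq\sum_j\bigl(|p_j-p|+\norm{\nabla p_j-\nabla p}\bigr)
\end{equation*}
is integrable. In particular, \(\E\psi(w)=-\lim_j\int\nabla p_j=0\). For each vector \(a\), Tonelli's theorem gives \(\int_{-r}^rh(y-sa)\,ds<\infty\) for almost every \(y\). Whenever this integral is finite, the functions \(s\mapsto p_j(y-sa)\) and their derivatives converge in \(L^1(-r,r)\). Then \(s\mapsto p(y-sa)\) agrees almost everywhere with an absolutely continuous function, whose derivative is \(a^\top\psi(y-sa)\,p(y-sa)\).

Let \(\mu\) be the product of the law of \(\xi\) and Lebesgue measure in \(x_1,\ldots,x_t\). With \(y_k=x_{k+1}-A_0x_k-B_0u_k\) as before, \(w_{k+1}=y_k-sd_k\). The density of \((s,z)\) with respect to \(ds\,\mu(dz)\) is therefore
\begin{equation*}
 q(s,z)=\lambda(s)\prod_{k<t}p(y_k-sd_k).
\end{equation*}
Once \(\xi,x_1,\ldots,x_k\) are fixed, \(d_k\) is fixed and \(y_k\) is a translate of \(x_{k+1}\). By Fubini's theorem, the first paragraph applies to every factor of the product for \(\mu\)-almost every \(z\). For such \(z\), the function \(q(\cdot,z)\) has an absolutely continuous version that vanishes at \(\pm r\), and the product rule gives
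\begin{equation*}
 \partial_sq=Uq,\qquad
 U\triangleq\frac{\lambda'(s)}{\lambda(s)}+\sum_{k<t}d_k^\top\psi(w_{k+1}).
\end{equation*}
The vector \(\psi(w_{k+1})\) is centered and independent of \((s,\xi,w_1,\ldots,w_k)\). Hence the terms of \(U\) are orthogonal, and
\begin{equation*}
 \E U^2\le\frac{10}{r^2}+\cI_w\sum_{k<t}\E\norm{d_k}^2.
\end{equation*}
Integration by parts in \(s\) gives \(\int(\partial_sY)q\,ds=-\int YUq\,ds\) for \(\mu\)-almost every \(z\). Both \(\E|\partial_sY|\) and \(\E|YU|\) are finite, so integrating over \(z\) gives \(\E\,\partial_sY=-\E[YU]\). The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{abbasi2011}
Y.~Abbasi-Yadkori and C.~Szepesv\'ari.
Regret bounds for the adaptive control of linear quadratic systems.
In \emph{Conference on Learning Theory}, pages 1--26, 2011.

\bibitem{simchowitz2020}
M.~Simchowitz and D.~J. Foster.
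Naive exploration is optimal for online LQR.
In \emph{International Conference on Machine Learning}, pages 8937--8948, 2020.

\bibitem{cassel2020}
A.~Cassel, A.~Cohen, and T.~Koren.
Logarithmic regret for learning linear quadratic regulators efficiently.
In \emph{International Conference on Machine Learning}, pages 1328--1337, 2020.

\bibitem{jedra2022}
Y.~Jedra and A.~Proutiere.
Minimal expected regret in linear quadratic control.
In \emph{International Conference on Artificial Intelligence and Statistics}, pages 10234--10321, 2022.

\bibitem{polderman1986}
J.~W. Polderman.
On the necessity of identifying the true parameter in adaptive LQ control.
\emph{Systems \& Control Letters}, 8(2):87--91, 1986.

\bibitem{ziemann2021}
I.~Ziemann and H.~Sandberg.
On uninformative optimal policies in adaptive LQR with unknown B-matrix.
In \emph{Learning for Dynamics and Control}, pages 213--226, 2021.

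\bibitem{ziemann2025}
I.~Ziemann and H.~Sandberg.
Regret lower bounds for learning linear quadratic Gaussian systems.
\emph{IEEE Transactions on Automatic Control}, 70(1):159--173, 2025.

\bibitem{liu2026}
Z.~Liu.
Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR.
arXiv:2609.37063, 2026.

\bibitem{simchowitz2018}
M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan, and B.~Recht.
Learning without mixing: Towards a sharp analysis of linear system identification.
In \emph{Conference on Learning Theory}, 2018.

\bibitem{vignola2026}
L.~Vignola, M.~Zeilinger, and B.~D. Lee.
Polylogarithmic regret via certainty equivalence in degenerate LQR.
arXiv:2611.21927, 2026.

\bibitem{liu2026lqg}
Z.~Liu.
Minimax regret rates for adaptive LQG control on fixed parameter sets.
arXiv:2611.01739, 2026.

\bibitem{gill1995}
R.~D. Gill and B.~Y. Levit.
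Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound.
\emph{Bernoulli}, 1(1--2):59--79, 1995.

\bibitem{keskin2014}
N.~B. Keskin and A.~Zeevi.
Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies.
\emph{Operations Research}, 62(5):1142--1167, 2014.

\bibitem{gradina2026}
I.~Gradina.
Information--exploration duality under identification: Sharp regret constants, probe-variance caps, and the alignment price of confounding.
arXiv:2612.11287, 2026.

\bibitem{lee2026}
B.~D. Lee, A.~Tsiamis, N.~Matni, M.~Morari, and J.~Lygeros.
The fragility of learning LQG controllers.
arXiv:2604.24442, 2026.

\bibitem{vandegeer2000}
S.~van de Geer.
\emph{Empirical Processes in M-Estimation}.
Cambridge University Press, 2000.

\bibitem{ziemann2023}
I.~Ziemann, S.~Tu, G.~J. Pappas, and N.~Matni.
The noise level in linear regression with dependent data.
arXiv:2305.11165, 2023.

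\bibitem{hager1976}
W.~W. Hager and L.~L. Horowitz.
Convergence and stability properties of the discrete Riccati operator equation and the associated optimal control and filtering problems.
\emph{SIAM Journal on Control and Optimization}, 14(2):295--312, 1976.

\bibitem{anderson1989}
B.~D.~O. Anderson and J.~B. Moore.
\emph{Optimal Control: Linear Quadratic Methods}.
Prentice Hall, 1989.

\end{thebibliography}

\end{document}
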